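# The Sample Complexity of Passing a Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are commonly judged by a published test that is run on held-out data. Such a test is *valid* if it rarely rejects the true distribution. We ask how many training samples a learner needs in order to pass whichever valid test is announced, with no assumption on the data. We call this problem *test passing*. Suppose that the domain has $K$ points, and that the test uses $k\ge2$ held-out samples and $m\ge k$ samples from the model, where $m=\infty$ means full access to the model. We show that the answer, up to constants, is $\min\{km,\ k^2\log(eK/k^2)\}$ when $k^2\le K$, and $k\sqrt K$ otherwise. The upper bound comes from an explicit learner that turns the test into a critic in the variational form of the KL divergence. The lower bound comes from explicit two-sample tests. We also give tight bounds for finite classes and for lists of tests, and show that efficient passing is impossible in general if one-way functions exist.

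## 1 Introduction

Claims about a generative model usually rest on a test. The model, or a batch of its samples, is compared with data that its builder has not seen. The procedure is public, and builders have every reason to optimize against it. It is therefore important to know how much knowledge of the data a passed test can certify.

Two extremes are understood. If the builder may submit any joint law for the held-out data, every test that accepts the truth can be passed with no data at all (Sandroni, 2003). A generative model, however, asserts that the $k$ held-out points are independent draws from one distribution, and for restricted claims of this kind that theorem fails (Al-Najjar et al., 2010; Pomatto, 2021). At the other extreme, $O(kK)$ samples suffice to learn a distribution on $K$ points well enough to pass all tests. For images or sentences, $K$ is exponential in their length, so the gap is enormous. Gulrajani et al. (2019) call for benchmarks that memorization cannot win. How demanding can a valid benchmark be? To our knowledge this question has been open. The quantitative formulation below is ours.

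In this work, we answer it up to constant factors for all $K$ and all $2\le k\le m$. Every valid test can be passed from $O(k^2\log K)$ samples, even if it inspects the whole model. Conversely, when $k^2\le K$, a simple two-sample test forces $\Omega(k^2\log(K/k^2))$ samples.

Our tools have parallels in sample elicitation (Wei et al., 2021). That work scores reports through a critic in the variational form of an $f$-divergence, which splits into one term per sample. It also makes up for not knowing the distribution by scoring a report against a peer's samples. The first idea has an analogue in our learner, who converts the test into a critic, splits the critic into $k$ per-sample critics, and updates the model with their average. The second has an analogue in our tester, who checks whether real data agree with other real data better than the model's samples do.

**Related work.** The closest literature concerns the manipulation of forecast tests (Foster and Vohra, 1998; Sandroni, 2003; Al-Najjar et al., 2010; Pomatto, 2021). It asks whether an uninformed forecaster can pass, whereas we measure the data that passing requires. Fortnow and Vohra (2009) show that passing can be computationally hard.

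Updating a model until given distinguishers are fooled underlies the regularity lemma of Trevisan et al. (2009), outcome indistinguishability (Dwork et al., 2021; Hu et al., 2022), and boosted generative models (Grover and Ermon, 2018). Applied to our problem through the usual hybrid argument, this method gives a bound polynomial in $k$ and $\log K$, with a higher power of $k$. Our update follows that tradition and uses betting scores (Shafer, 2021) to reach the optimal rate. The quantity $k^2\log K/n$ also appears in correlation rounding and in de Finetti theorems (Raghavendra and Tan, 2012; Brandão and Harrow, 2013), by a related entropy argument.

Sample amplification (Axelrod et al., 2020, 2022) asks for a dataset that fools a verifier who knows the true distribution. Our learner commits to a model, and our tester does not know the distribution. Arora et al. (2017) show that small supports fool bounded discriminators. Distribution testing (Paninski, 2008; Chan et al., 2014; Bun et al., 2026) counts the tester's samples rather than the learner's. Our lower bounds adapt the row-and-column equality protocol of Ambainis (1996) and the paired perturbations of Paninski (2008).

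**Notations.** We write $[n]=\{1,\dots,n\}$, $p^k$ for the $k$-fold product of $p$, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. Throughout, $\alpha,\varepsilon>0$ are fixed and $\zeta:=1-\alpha-\varepsilon>0$. All constants, including those hidden by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\alpha$ and $\varepsilon$.

## 2 Preliminary

### 2.1 Test Passing

Let $\mathcal X$ be a set of $K\ge2$ points, and let $\Delta$ be the set of distributions on $\mathcal X$.

**Tests.** A test is a function $V:\Delta\times\mathcal X^k\to[0,1]$. The value $V(q,y)$ is the probability of rejecting the model $q$ on the held-out data $y$. The test is *valid* if
$$\mathbb E_{Y\sim q^k}V(q,Y)\le\alpha\quad\text{for every }q\in\Delta .$$
It is an *$m$-sample test* if $V(q,y)=\mathbb E_{Z\sim q^m}v(Z,y)$ for some $v$ with values in $[0,1]$. We use $m=\infty$ for unrestricted tests.

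**Learners.** A learner knows $V$, receives $X\sim p^n$, and outputs a possibly random $q\in\Delta$. It *passes $V$ on a class* $\mathcal C\subseteq\Delta$ if
$$\mathbb E\,V(q,Y)\le\alpha+\varepsilon\quad\text{for every }p\in\mathcal C,$$
where $Y\sim p^k$ is independent of $(X,q)$. The class is $\Delta$ unless stated otherwise.

We denote by $n^*(K,k,m)$ the least $n$ such that every valid $m$-sample test is passed by some learner with $n$ samples. For $k=1$, Sandroni's theorem gives $n^*=0$, so we assume $k\ge2$.

### 2.2 Variational Form of the KL Divergence

A *critic* for a distribution $Q$ is a positive function $\varphi$ with $\mathbb E_Q\varphi=1$. The formula of Donsker and Varadhan (1975) reads
$$\mathrm{KL}(P\|Q)=\sup_{\varphi}\ \mathbb E_P\log\varphi ,$$
where the supremum runs over critics for $Q$. A test that rejects $q$ too often thus exhibits a part of $\mathrm{KL}(p^k\|q^k)$. Our learner removes that part.

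## 3 Test Passing: A Variational Approach

### 3.1 Passing from an initial model

Let $\varphi$ be a critic for $q^k$. For $0\le l\le k$, define
$$\varphi^{(l)}(y_1,\dots,y_l)=\mathbb E_{Z\sim q^{k-l}}\,\varphi(y_1,\dots,y_l,Z).$$
Given a batch $y\in\mathcal X^k$, define
$$\mathrm{Update}(q,\varphi,y)(x)=q(x)\cdot\frac1k\sum_{l=1}^k\frac{\varphi^{(l)}(y_1,\dots,y_{l-1},x)}{\varphi^{(l-1)}(y_1,\dots,y_{l-1})}. \tag{1}$$
Each ratio is a critic for $q$, so (1) is a distribution. Algorithm 1 applies this update to a list of tests $V_1,\dots,V_M$. A single test is the case $M=1$.

> **Algorithm 1: variational test passing.** The input is a model $q_1$ and fresh training batches $Y^1,\dots,Y^T\sim p^k$. Set $\lambda=\varepsilon/2$.
>
> 1. For $t=1,\dots,T$, form the critics
> $$\varphi_{t,i}(y)=1+\lambda\bigl(V_i(q_t,y)-\mathbb E_{Z\sim q_t^k}V_i(q_t,Z)\bigr),\qquad i\in[M].$$
> Let $\varphi_t$ be their average with weights proportional to $\prod_{s<t}\varphi_{s,i}(Y^s)$. Set $q_{t+1}=\mathrm{Update}(q_t,\varphi_t,Y^t)$.
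> 2. Output $q=q_t$ for a uniformly random $t\in[T]$.

**Theorem 3.1.** *Let $V_1,\dots,V_M$ be valid, and suppose that $\mathbb E\,\mathrm{KL}(p\|q_1)\le\kappa$. If $T\ge4(k\kappa+\log M)/\varepsilon^2$, then $\mathbb E V_i(q,Y)\le\alpha+\varepsilon$ for every $i$.*

The proof uses $\mathrm{KL}(p\|q_t)$ as a potential and is given in Section A.1. For one test, the cost is $O(k+k^2\kappa)$ samples, whatever the size of the domain.

### 3.2 Passing by memorization

Tests that only sample from the model admit a simpler strategy, based on a standard birthday argument.

**Theorem 3.2.** *Let $k\le m<\infty$ and $n\ge 3km/(2\varepsilon)$. The empirical distribution of the training samples passes every valid $m$-sample test.*

The proof is in Section A.2.

## 4 Optimal Sample Complexity

Our hard tests all have the following form.

> **Algorithm 2: peer test.** Set $R=\lceil1/\alpha\rceil$.
>
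> 1. Take two disjoint blocks $W_0,W_1$ of equal size from the held-out data. Draw $R$ blocks $Z_1,\dots,Z_R$ of that size from $q$, and possibly a further pool $P$ from $q$.
> 2. Score each block with a function $s$, which may depend on $W_0$ and $P$. Reject if $s(W_1)>\max_i s(Z_i)$.

If the held-out data come from $q$, the $R+1$ scores are i.i.d. given $(W_0,P)$. The rejection probability is then at most $1/(R+1)\le\alpha$, so every peer test is valid.

**Theorem 4.1 (Large domains).** *There are constants $\sigma\ge2$, $L_0$ and $c_1>0$ with the following property. For all $k\ge2$ and integers $L\ge L_0$, there are a domain of at most $k^2(2\sigma)^L$ points, a class $\mathcal C$ with $\log|\mathcal C|\le k^2L^2\log\sigma$, and a valid $kL$-sample test that no learner with $n\le c_1k^2L$ passes on $\mathcal C$.*

Here each data point reveals one row of one of about $k^2$ hidden symmetric $L\times L$ matrices. Two rows of a matrix share an entry, so a few held-out pairs can be checked for consistency. Passing that check requires seeing a constant fraction of all rows. The proof is in Section A.3.

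**Theorem 4.2 (Small domains).** *There are constants $g\ge2$ and $c_2>0$ with the following property. For all integers $1\le d\le c_2k^2$, there are a domain of $2d$ points, a class $\mathcal C$ with $|\mathcal C|=g^d$, and a valid $k$-sample test that no learner with $n\le c_2k\sqrt d$ passes on $\mathcal C$.*

The proof is in Section A.4. Both theorems extend to any larger domain, since the test can first map all extra points to one fixed point. Define
$$N(K,k)=\begin{cases}k^2\log(eK/k^2),&k^2\le K,\\[2pt] k\sqrt K,&k^2>K.\end{cases}$$

**Theorem 4.3 (Main result).** *For all $K\ge2$ and $2\le k\le m\le\infty$,*
$$1+n^*(K,k,m)\ \asymp\ \min\{km,\ N(K,k)\}.$$

We prove it in Section A.5.

**Remark 4.4.** (1) On $b$-bit data, every valid test is passed from $O(k^2b)$ samples, although learning in total variation takes $\Omega(2^b)$. (2) For $k^2\le K$ and $m\le k\log(eK/k^2)$, memorization is an optimal way to pass. (3) Beyond that value of $m$, more model samples, or even exact likelihoods, gain the tester only a constant factor. (4) A second held-out sample raises the cost from zero to $\Theta(\log K)$ for large $K$.

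## 5 Connection to Distribution Learning

Among $e^D$ candidate distributions, $O(kD)$ samples suffice to reach KL divergence $O(1/k)$. Passing one test depends only on $\sqrt D$.

**Theorem 5.1.** *Let $n_D^*(k)$ be the least $n$ that suffices to pass every valid test on every class with $\log|\mathcal C|\le D$, over all finite domains. There is a constant $D_0$ such that $1+n^*_D(k)\asymp k\sqrt D$ for all $k\ge2$ and $D\ge D_0$.*

A tester may instead publish a list of tests and choose from it with knowledge of $p$. The next theorem shows how long the list must be before passing costs as much as learning.

**Theorem 5.2.** *Let $n^*_{\rm list}(K,k,M)$ be the least $n$ such that, for every list of $M$ valid tests, one learner passes each test on the list. For $K,k\ge2$ and $M\ge1$,*
$$1+n^*_{\rm list}(K,k,M)\ \asymp\ N(K,k)+k\min\{\log M,\ K\}.$$

Finally, Algorithm 1 may take time exponential in the length of a data point, and this cannot be avoided in general. Suppose that models are submitted as autoregressive circuits, which permit exact sampling and evaluation of prefix probabilities. The next result applies the familiar use of signatures against distribution learners (Kearns et al., 1994).

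**Theorem 5.3.** *If one-way functions exist, there is a valid polynomial-time test with $k=2$, on strings of length $\mathrm{poly}(\ell)$, that no $\mathrm{poly}(\ell)$-time learner passes for large $\ell$.*

The three proofs are in Sections A.6–A.8.

## 6 Concluding Remarks

We have determined how much data it takes to pass the hardest valid test of a generative model. The cost is quadratic in the size of the held-out set and linear in the length of a data point, until the domain becomes small enough for the rate $k\sqrt K$ to take over. Our bounds are tight for every fixed $\alpha$ and $\varepsilon$. We have not determined the optimal dependence on these two parameters, and we have not treated $m<k$.

# Appendix

## A Proofs of Theorems

In each lower bound, we draw $p$ at random from a finite class and show that the probability of acceptance is below $\zeta$. Some member of the class is then rejected with probability above $\alpha+\varepsilon$. Auxiliary symbols are local to each proof.

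### A.1 Proof of Theorem 3.1

We use the following lemma, which is proved in Section B.1.

**Lemma A.1.** *Let $\mathrm{KL}(p\|q)<\infty$, let $\varphi$ be a critic for $q^k$, and let $q^+=\mathrm{Update}(q,\varphi,Y)$ with $Y\sim p^k$. Then*
$$\mathbb E\log\varphi(Y)\le k\bigl(\mathrm{KL}(p\|q)-\mathbb E\,\mathrm{KL}(p\|q^+)\bigr).$$

Since $\lambda<1/2$, each $\varphi_{t,i}$ is a critic for $q_t^k$, and so is $\varphi_t$. Both $q_t$ and $\varphi_t$ are determined before $Y^t$ is drawn. Applying Lemma A.1 conditionally and summing over $t$ gives
$$\sum_{t=1}^T\mathbb E\log\varphi_t(Y^t)\le k\kappa. \tag{2}$$

By the choice of weights, the product of the averaged critics telescopes:
$$\prod_{t=1}^T\varphi_t(Y^t)=\frac1M\sum_{i=1}^M\prod_{t=1}^T\varphi_{t,i}(Y^t).$$
Together with (2), this gives $\sum_t\mathbb E\log\varphi_{t,i}(Y^t)\le k\kappa+\log M$ for every $i$.

The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ and the validity of $V_i$ give
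$$\log\varphi_{t,i}(Y^t)\ge\lambda\bigl(V_i(q_t,Y^t)-\alpha\bigr)-\lambda^2 .$$
As $Y^t$ is independent of $q_t$, we conclude that
$$\mathbb E V_i(q,Y)=\frac1T\sum_{t=1}^T\mathbb E V_i(q_t,Y^t)\le\alpha+\lambda+\frac{k\kappa+\log M}{\lambda T}\le\alpha+\varepsilon. \qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

Let $q$ be the empirical distribution of $X$. Draw independent uniform index vectors $I\in[n]^m$ and $J\in[n]^k$. Given $X$, the pair $(X_I,X_J)$ has law $q^{m+k}$. Validity therefore gives $\mathbb E\,v(X_I,X_J)\le\alpha$.

Let $E$ be the event that the entries of $J$ are distinct and none occurs in $I$. Then
$$\Pr(E^c)\le\frac{km+\binom k2}{n}\le\varepsilon.$$
Given indices satisfying $E$, the pair $(X_I,X_J)$ has the same law as $(X_I,Y)$. Hence
$$\mathbb EV(q,Y)=\mathbb E\,v(X_I,Y)\le\mathbb E\bigl[v(X_I,X_J)\mathbf 1_E\bigr]+\Pr(E^c)\le\alpha+\varepsilon.\qquad\blacksquare$$

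### A.3 Proof of Theorem 4.1

We use the following lemma, which is proved in Section B.2.

**Lemma A.2.** *Let $z_1,\dots,z_j,u_1,\dots,u_h$ be i.i.d. on a finite set, and let $F$ be a fixed subset. Then*
$$\Pr\bigl(z_1\in F\text{ and }z_i\ne u_l\text{ for all }i,l\bigr)\le\sqrt{\frac{|F|}{jh}}+\frac1h .$$

**Step 1: parameters.** Set
$$A=\frac4\zeta,\qquad\eta=\frac{\zeta}{32RA},\qquad\sigma=\lceil1/\eta\rceil,\qquad L_0=\frac{4A}{\eta^2},$$
$$j=\lfloor k/2\rfloor,\qquad w=\max\{1,\lfloor j^2/A\rfloor\},\qquad h=\lfloor\eta wL/j\rfloor .$$
Then $j^2/(2A)\le w\le j^2$. Since $L\ge L_0$, we also have
$$\frac1\eta\le\frac{\eta jL}{4A}\le h\le\frac{kL}2 .$$
Take $c_1=\eta^4/(72A)$. As $j\ge k/3$, the assumption $n\le c_1k^2L$ implies
$$n\le\eta^3jh/2. \tag{3}$$

**Step 2: the class and the test.** The domain is $[w]\times[L]\times[\sigma]^L$, which has at most $k^2(2\sigma)^L$ points. For a point $(c,a,v)$, we call $c$ its *cell* and $(c,a)$ its *address*.

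Let $\theta_1,\dots,\theta_w$ be symmetric $L\times L$ matrices whose entries on and above the diagonal are independent and uniform in $[\sigma]$. Under $p_\theta$, the address $(c,a)$ is uniform and $v$ is row $a$ of $\theta_c$. The class has at most $\sigma^{k^2L^2}$ members.

Two points $(c,a,v)$ and $(c',a',v')$ *match* if $c=c'$ and $v(a')=v'(a)$. By the symmetry of the matrices, two draws from $p_\theta$ in the same cell always match.

We run Algorithm 2 with blocks of size $j$ and a pool of size $h$. We set $s(W)=1$ if both of the following hold, and $s(W)=0$ otherwise:

- some point of $W$ matches some point of $W_0$;
- no point of $W$ shares an address with a point of $P$.

Since $L\ge R$, the test uses $Rj+h\le kL$ model samples.

**Step 3: the real block scores one.** If $w=1$, then $W_0$ and $W_1$ always share a cell. Otherwise, consider the $j^2$ indicators that a point of $W_0$ and a point of $W_1$ share a cell. They are pairwise independent, and their sum has mean $j^2/w\ge A$. By Chebyshev's inequality, they all vanish with probability at most $1/A$.

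The addresses in $W_1$ are uniform and independent of $P$. So one of them occurs in $P$ with probability at most $jh/(wL)\le\eta$. Therefore
$$\Pr(s(W_1)=0)\le1/A+\eta. \tag{4}$$

**Step 4: a model block scores zero.** Condition on the training data and on $q$. Let $S$ be the set of addresses seen in training. Call a cell *crowded* if it contains more than $\eta L$ addresses of $S$. Let $F$ consist of $S$ together with all addresses in crowded cells. There are at most $n/(\eta L)$ crowded cells, so $|F|\le2n/\eta$.

Fix a model point $z=(c,a,v)$ with address outside $F$, and let $y$ be a point of $W_0$. With probability $1/w$, the point $y$ lies in cell $c$, and its row index $a'$ is then uniform. As $c$ is not crowded, $(c,a')\in S$ with probability at most $\eta$. If $(c,a')\notin S$, then neither row $a$ nor row $a'$ of $\theta_c$ was seen. In that case $\theta_c(a,a')$ is conditionally uniform and independent of $z$. Thus $y$ matches $z$ with probability at most
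$$(\eta+1/\sigma)/w\le2\eta/w.$$

Next, apply Lemma A.2 to the addresses of a model block $Z$ and of the pool $P$. By (3) and $h\ge1/\eta$, the probability that a given point of $Z$ has its address in $F$, while $Z$ and $P$ share no address, is at most $2\eta$. Independently of this event, $y$ lies in the cell of that point with probability $1/w$.

A union bound over the $j^2$ pairs of points and the two cases gives
$$\Pr(s(Z)=1)\le\frac{4\eta j^2}w\le8A\eta. \tag{5}$$

By (4) and (5), the test accepts with probability at most $1/A+\eta+8RA\eta\le3\zeta/4$. $\blacksquare$

### A.4 Proof of Theorem 4.2

**Step 1: parameters and the class.** Set
$$g=\lceil4e^{16/\zeta}\rceil,\quad\Lambda=\frac{104R}\zeta,\quad j=\Bigl\lfloor\frac k{2R+4}\Bigr\rfloor,\quad b^2=\frac{16g^2\Lambda\sqrt d}j,\quad\tau=\frac{b^2}{16g^2d}=\frac\Lambda{j\sqrt d}.$$
For a small enough constant $c_2$, the assumptions $1\le d\le c_2k^2$ and $n\le c_2k\sqrt d$ imply
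$$j\ge1,\qquad b\le1,\qquad nb^2\le d.$$
In particular, $\sqrt d/j\le1/\Lambda$.

On the domain $[d]\times\{+,-\}$, let $p_\theta(i,\pm)=(1\pm\theta_i)/(2d)$. The $\theta_i$ are independent and uniform on $\{b/g,2b/g,\dots,b\}$. Then $\|p_\theta\|^2\le1/d$.

**Step 2: the model is far from the truth.** The KL divergence from $p_\theta$ to the uniform distribution is at most the $\chi^2$-divergence, which is at most $b^2$. Hence $I(\theta;q)\le nb^2\le d$.

Put $\hat\theta_i=d\,(q(i,+)-q(i,-))$, so that $\|q-p_\theta\|^2\ge\|\hat\theta-\theta\|^2/(2d^2)$. If $\|q-p_\theta\|^2<\tau$, then $|\hat\theta_i-\theta_i|<b/(2g)$ for more than $d/2$ coordinates. For a fixed $q$, this has probability at most $2^dg^{-d/2}$.

By Fano's inequality, an event that has probability at most $\beta$ when $\theta$ and $q$ are independent has probability at most $(I(\theta;q)+\log2)/\log(1/\beta)$ under their joint law. Thus
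$$\Pr(\|q-p_\theta\|^2<\tau)\le\frac{4}{\log(g/4)}\le\frac\zeta4. \tag{6}$$

**Step 3: the test.** We run Algorithm 2 with blocks of size $2j$ and no pool. This uses at most $k$ samples of each kind. Let $f,f'$ be the empirical distributions of the two halves of $W_0$, and let $f_W,f_W'$ be those of a block $W$. Set
$$s(W)=-U(W),\qquad U(W)=\langle f-f_W,\ f'-f'_W\rangle .$$

Condition on $(\theta,q)$ and write $p=p_\theta$. Suppose that $W$ is drawn from a distribution $r$, and let $\delta=p-r$. The two vectors in the inner product are i.i.d., with mean $\delta$ and covariance $\Sigma\preceq\mathrm{diag}(p+r)/j$. Therefore $\mathbb EU=\|\delta\|^2$ and
$$\operatorname{Var}U=2\delta^\top\Sigma\delta+\operatorname{tr}\Sigma^2\le\frac{2\|\delta\|^2\|p+r\|}j+\frac{\|p+r\|^2}{j^2}. \tag{7}$$

For $r=p$, the variance is at most $4/(dj^2)=4\tau^2/\Lambda^2$. So $\Pr(U(W_1)\ge\tau/2)\le16/\Lambda^2$.

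For $r=q$ with $\|\delta\|^2\ge\tau$, we have
$$u:=\frac{\|p+q\|}{j\|\delta\|^2}\le\frac{2\|p\|}{j\tau}+\frac1{j\sqrt\tau}\le\frac3\Lambda .$$
By (7) and Chebyshev's inequality, $\Pr(U(Z_i)\le\tau/2)\le4(2u+u^2)\le36/\Lambda$.

Combining these bounds with (6), the test accepts with probability at most $\zeta/4+16/\Lambda^2+36R/\Lambda\le3\zeta/4$. $\blacksquare$

### A.5 Proof of Theorem 4.3

**Upper bound.** Theorem 3.2 gives $n^*\lesssim km$.

For the other term, write $N=N(K,k)$ and use $n_0=\lceil N\rceil$ samples to form Laplace's estimator $q_1(x)=(n_x+1)/(n_0+K)$, where $n_x$ is the count of $x$. The binomial bound $\mathbb E[1/(n_x+1)]\le1/((n_0+1)p(x))$ and Jensen's inequality give
$$\mathbb E\,\mathrm{KL}(p\|q_1)\le\log\frac{n_0+K}{n_0+1}\le\log(1+K/n_0)=:\kappa. \tag{8}$$

If $k^2\le K$, then $n_0\ge k^2$, so $k^2\kappa\le k^2\log(1+K/k^2)\le N$. If $k^2>K$, then $k^2\kappa\le k^2K/N=N$. Since $N\ge k$, Theorem 3.1 passes any list of $M$ valid tests with a total of
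$$O(N+k\log M) \tag{9}$$
samples. Taking $M=1$ gives $n^*\lesssim N$.

**Lower bound.** If $c_2k^2\ge1$, apply Theorem 4.2 with $d=\lfloor\min\{K/2,\ c_2k^2\}\rfloor$. This gives
$$1+n^*\gtrsim k\min\{\sqrt K,\ k\}. \tag{10}$$
If $c_2k^2<1$, then $k$ is bounded and (10) is trivial. For $k^2>K$, (10) is the claim.

For $k^2\le K$, the claim is $1+n^*\gtrsim k^2\min\{m/k,\ \log(eK/k^2)\}$. Put
$$L=\Bigl\lfloor\min\Bigl\{\frac mk,\ \frac{\log(K/k^2)}{\log(2\sigma)}\Bigr\}\Bigr\rfloor .$$
If $L\ge L_0$, Theorem 4.1 gives the claim. Otherwise the minimum in the claim is bounded by a constant, and (10) gives it. $\blacksquare$

### A.6 Proof of Theorem 5.1

**Upper bound.** Let $n_0=\lceil k\sqrt D\rceil$. Let $q_1$ be the Bayesian predictive distribution, under the uniform prior on $\mathcal C$, after a uniformly random number of samples in $\{0,\dots,n_0-1\}$. By the chain rule, for $p\in\mathcal C$,
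$$n_0\,\mathbb E\,\mathrm{KL}(p\|q_1)=\mathrm{KL}\Bigl(p^{n_0}\,\Big\|\,\frac1{|\mathcal C|}\sum_{r\in\mathcal C}r^{n_0}\Bigr)\le D .$$
Theorem 3.1 with $\kappa=\sqrt D/k$ then uses $O(k\sqrt D)$ further samples.

**Lower bound.** Take $D_0=\log g$ and put $L=\lfloor\sqrt{D/\log\sigma}/k\rfloor$. If $L\ge L_0$, apply Theorem 4.1. Otherwise $D\lesssim k^2$. If also $c_2k^2\ge1$, apply Theorem 4.2 with $d=\lfloor\min\{D/\log g,\ c_2k^2\}\rfloor\asymp D$. In the remaining case, $k\sqrt D$ is bounded by a constant. $\blacksquare$

### A.7 Proof of Theorem 5.2

**Upper bound.** For $\log M\le K$, use (9). For $\log M>K$, output Laplace's estimator with $n_0=\lceil kK/\varepsilon^2\rceil$. By (8) and Pinsker's inequality, every valid test rejects it with probability at most $\alpha+\sqrt{k\kappa/2}\le\alpha+\varepsilon$.

**Lower bound.** Theorem 4.3 gives the term $N(K,k)$. This also covers the second term when $\min\{\log M,K\}$ is bounded by a constant. Otherwise, set
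$$\eta=\min\{\alpha,\zeta/4\}^2,\quad B=2\log(1/\eta),\quad\mu=\min\{1,B/k\},\quad\nu=\Bigl\lceil\frac{16}{\zeta\eta}\Bigr\rceil,$$
$$d=\Bigl\lfloor\min\Bigl\{\frac{\log M}{\log\nu},\ \frac{K-1}\nu\Bigr\}\Bigr\rfloor\asymp\min\{\log M,K\}.$$
We show that $n\le\zeta\eta dk/(16B)$ samples do not suffice.

Embed $G=[d]\times[\nu]$ and one more point $*$ in the domain. For $\theta$ uniform in $[\nu]^d$, let $p_\theta$ put mass $1-\mu$ on $*$ and mass $\mu/d$ on each point $(i,\theta_i)$. Write $\rho=\sum_x\sqrt{p_\theta(x)q(x)}$.

The test $V_\theta$ rejects when both $\rho^k\le\alpha$ and $p_\theta^k(y)>q^k(y)$. There are $\nu^d\le M$ such tests. Since $\sum_y\min\{p_\theta^k(y),q^k(y)\}\le\rho^k$, each of them is valid. For the same reason, when $\rho^k\le\alpha$, the test $V_\theta$ accepts data from $p_\theta$ with probability at most $\rho^k$.

Let $S\subseteq[d]$ be the set of coordinates seen in training, and define
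$$\omega=\sqrt{\frac{|S|}d}+\sqrt{\frac{\sum_{i\notin S}q(i,\theta_i)}{q(G)}},$$
with $0/0=0$. Two applications of the Cauchy–Schwarz inequality give
$$\rho\le\sqrt{(1-\mu)\,q(*)}+\omega\sqrt{\mu\,q(G)}\le\sqrt{1-\mu+\mu\omega^2}.$$

We have $\mathbb E|S|\le n\mu$. Given the training data and $q$, the unseen $\theta_i$ are uniform. Hence
$$\mathbb E\omega^2\le\frac{2n\mu}d+\frac2\nu\le\frac{\zeta\eta}4.$$
By Markov's inequality, $\omega^2\le\eta$ with probability at least $1-\zeta/4$. On that event,
$$\rho^{2k}\le(1-\mu(1-\eta))^k\le\max\{\eta^k,\ e^{-B/2}\}\le\eta,$$
so $\rho^k\le\min\{\alpha,\zeta/4\}$. Thus $V_\theta$ accepts under $p_\theta$ with average probability at most $\zeta/2$. $\blacksquare$

### A.8 Proof of Theorem 5.3

One-way functions yield signature schemes that are existentially unforgeable under chosen-message attack (Rompel, 1990). Draw a key pair with security parameter $\ell$. Let $p$ output a uniform message $u\in\{0,1\}^\ell$, followed by the verification key and a signature of $u$. Call a message *light* if its probability as a prefix under $q$ is at most $2^{-\ell/2}$.

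Run Algorithm 2 with blocks of size one. Let $s(x)=1$ if $x$ carries a light message and a signature of it that verifies under the key in $W_0$, and let $s(x)=0$ otherwise. The score now also depends on $q$, which does not affect the validity argument. The test runs in polynomial time.

At most $2^{\ell/2}$ messages are not light, so $\Pr(s(W_1)=0)\le2^{-\ell/2}$. A model sample carries a light training message with probability at most $n2^{-\ell/2}$. Any other model sample with score one is a forgery, which a polynomial-time learner produces with negligible probability. The test therefore rejects with probability $1-o(1)$, averaged over the key pair. $\blacksquare$

## B Lemmas and Proofs

### B.1 Proof of Lemma A.1

Let $r_l(x)$ be the $l$-th ratio in (1), evaluated at the batch $Y$. By the concavity of the logarithm,
$$\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q^+)=\sum_xp(x)\log\Bigl(\frac1k\sum_{l=1}^kr_l(x)\Bigr)\ge\frac1k\sum_{l=1}^k\sum_xp(x)\log r_l(x).$$
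The function $r_l$ depends only on $Y_1,\dots,Y_{l-1}$, and $Y_l\sim p$ is independent of these. So the $l$-th inner sum has expectation $\mathbb E\log r_l(Y_l)$. Finally,
$$\prod_{l=1}^kr_l(Y_l)=\frac{\varphi^{(k)}(Y)}{\varphi^{(0)}}=\varphi(Y).$$
Taking expectations proves the lemma. $\blacksquare$

### B.2 Proof of Lemma A.2

Let $r$ be the common law. Discard the points of $F$ with zero mass, and put $\beta=r(F)$. The claim is trivial if $\beta=0$.

For $a\in F$, let $n_a$ count the $z_i$ equal to $a$. Put
$$J=\sum_{a\in F}n_a,\qquad H=\sum_{a\in F:\,n_a>0}r(a).$$
When $J\ge1$, the conditional probability that no $u_l$ equals any $z_i$ is at most $(1-H)^h\le1/(hH)$. By the symmetry of the $z_i$, the probability $\pi$ in the lemma satisfies
$$\pi\le\frac1{jh}\,\mathbb E\Bigl[\frac JH\,\mathbf 1\{J\ge1\}\Bigr].$$

The Cauchy–Schwarz inequality gives $J^2\le H\sum_{a\in F}n_a^2/r(a)$. Given $J$, the counts $n_a$ are multinomial with probabilities $r(a)/\beta$. Hence
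$$\mathbb E\Bigl[\sum_{a\in F}\frac{n_a^2}{r(a)}\,\Big|\,J\Bigr]\le\frac{J|F|+J^2}\beta .$$
It follows that $\mathbb E[J/H\mid J]\le(|F|+J)/\beta$ for $J\ge1$. Using $\mathbb EJ=j\beta$, we obtain
$$\pi\le\frac{|F|}{\beta jh}+\frac1h .$$
We also have $\pi\le\beta$. Since $\min\{\beta,\ |F|/(\beta jh)\}\le\sqrt{|F|/(jh)}$, the lemma follows. $\blacksquare$
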